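# How Does the Exponent of the Jeffries–Matusita Loss Affect the Speed of Learning? Exact Rates, with Application to Age Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Jeffries–Matusita (GJM) loss was proposed for label distribution learning on the grounds that it generalizes well, with a smaller exponent $\alpha$ held to be more stable. This paper determines how fast the loss can be learned. For every $\alpha\in(0,1]$ and every number of classes, we find the minimax excess risk against $M$ reference models from $N$ samples, up to a factor depending only on $\alpha$. With two classes, every $\alpha<1$ gives the fast rate $(\log M)/N$. With three, the fast rate holds exactly for $(3-\sqrt5)/2\le\alpha<1$. With four or more, it holds exactly for $1/2\le\alpha<1$. Below these thresholds, the exponent of the rate varies continuously with $\alpha$. Turning to age estimation, we prove that the slowdown occurs with Gaussian label distributions and disappears with one-hot labels.

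## 1. Introduction

Faces of neighboring ages look alike. Many age estimation systems therefore replace the recorded age by a probability vector spread over nearby ages, and train a network to predict that vector (Gao et al., 2017). Such a system needs a loss function that compares two distributions.

Akbari et al. (2021) proposed the GJM loss

$$\ell(u,y)=\sum_{k=1}^K|u_k^\alpha-y_k^\alpha|^{1/\alpha},\qquad 0<\alpha\le1. \tag{1}$$

They bound the generalization error through the Lipschitz constant of the loss, and infer that stability improves as $\alpha$ decreases. Their experiments nevertheless select $\alpha=1/2$. Their bound does not single out this value, since its order in the sample size is $N^{-1/2}$ for every $\alpha$.

We ask whether $\alpha$ changes the order itself. Unlike a Lipschitz constant, the order is unaffected by rescaling the loss. Our main result is that the optimal excess risk is of order $((\log M)/N)^{r(\alpha,K)}$, where $r(1,K)=1/2$ and, for $\alpha<1$, the exponent is given by Table 1.

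*Table 1. The optimal exponent for $0<\alpha<1$.*

| Classes | $r(\alpha,K)$ | $r=1$ exactly when |
|---|---|---|
| $K=2$ | $1$ | always |
| $K=3$ | $\min\{1,\frac1{(1-\alpha)(2-\alpha)}\}$ | $\alpha\ge\frac{3-\sqrt5}2\approx0.382$ |
| $K\ge4$ | $\min\{1,\frac1{2(1-\alpha)}\}$ | $\alpha\ge\frac12$ |

Thus, for the 101 classes used in age estimation, $1/2$ is the smallest exponent that permits the fast rate.

Our second contribution concerns the label encoding. For $\alpha<1/2$, one-hot labels permit the fast rate, whereas Gaussian labels are as hard as arbitrary label distributions. For untruncated Gaussians, this holds up to sample sizes exponential in $K^2$.

## 2. Related Work

Wang and Geng (2019) bound the risk of label distribution learning through Rademacher complexity. Akbari et al. (2021) use the uniform stability of Hardt et al. (2016). These arguments give upper bounds of order $N^{-1/2}$.

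Competing with a finite set of models is the aggregation problem (Tsybakov, 2003). Its fast rate is known under curvature assumptions on the loss, such as mixability (Haussler et al., 1998; Audibert, 2009) or strong convexity (Lecué & Rigollet, 2014; Høgsgaard et al., 2026). Haussler et al. treat the two-class Hellinger and absolute losses, which correspond to $\alpha=1/2$ and $\alpha=1$. Korotin et al. (2021) prove mixability for several losses between distributions, including the Kullback–Leibler (KL) divergence. Our bound for $1/2\le\alpha<1$ is a curvature calculation in this tradition. The main novelty is the range $\alpha<1/2$.

The closest results concern regression with the loss $|a-b|^p$, because (1) is the $p$-th power of an $\ell_p$ distance, with $p=1/\alpha$. For $p>2$, uniform convexity yields the exponent $p/(2p-2)$ (Mendelson, 2002). For bounded real outputs this exponent is suboptimal, and the correct one is $1$ (Audibert, 2009; Vijaykumar, 2021). We show that when predictions must be probability vectors, $p/(2p-2)$ becomes optimal from four classes on, and a different exponent governs three classes.

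We use three established ideas. The first is the minimax passage from conditions on label laws to pointwise inequalities (van Erven et al., 2015). The second is aggregation of two models (Audibert, 2007; Kanade et al., 2024), here with a criterion resembling that of Lecué and Rigollet (2014). The third is Assouad's method, as used by Audibert (2009). Theorems 2 and 3 are versions of these tools. The new ingredients are Theorem 1 and the label distributions that show it to be sharp.

## 3. Problem Formulation

Let $\mathcal P_K$ be the probability simplex on $K\ge2$ classes, with vertices $\mathbf e_1,\dots,\mathbf e_K$. A training instance $(x,y)$ consists of an input from an infinite standard Borel space $\mathcal X$ and a label from a closed set $\mathcal Y\subseteq\mathcal P_K$. A model is a measurable map $f:\mathcal X\to\mathcal P_K$. Its risk under a distribution $P$ is $R(f)=\mathbb E_P\,\ell(f(x),y)$.

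The learner receives $N$ independent instances and a reference set $\mathcal F$ of at most $M\ge2$ models. For example, $\mathcal F$ may consist of all weight settings of a network stored in $\log_2M$ bits. The learner may be randomized and may output any model $\hat f$. Throughout, we assume

$$\varepsilon:=\frac{\log M}{N}\le1 .$$

## 4. Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\alpha$, unless stated otherwise. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

**Definition 1 (Minimax Excess Risk).**

$$\mathcal E(\mathcal Y)=\sup_{|\mathcal F|\le M}\ \inf_{\hat f}\ \sup_P\Big[\mathbb E R(\hat f)-\min_{f\in\mathcal F}R(f)\Big].$$

A *label law* is a finitely supported distribution $Q$ on $\mathcal Y$. For $v\in\mathcal P_K$, put

$$L_Q(v)=\mathbb E_Q\,\ell(v,y),\qquad G_Q(v)=L_Q(v)-\min_{\mathcal P_K}L_Q .$$

**Definition 2 (Bernstein Condition; cf. Bartlett & Mendelson, 2006).** *Let $A\ge1$ and $\nu\in[0,1]$. The loss is $(A,\nu)$-Bernstein on $\mathcal Y$ if, for every label law $Q$ and all $v,v'\in\mathcal P_K$,*

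$$\mathbb E_Q\big(\ell(v,y)-\ell(v',y)\big)^2\le A\Big(\frac{G_Q(v)+G_Q(v')}2\Big)^{\nu}.$$

**Definition 3 (Hard Pair).** *Let $S,\kappa>0$. Two label laws $Q_+,Q_-$ form an $(S,\kappa)$-hard pair if*

$$G_{Q_+}(v)+G_{Q_-}(v)\ge2S\ \text{ for all }v,\qquad 1-\sum_y\sqrt{Q_+(y)Q_-(y)}\le\kappa .$$

Intuitively, the two laws are difficult to tell apart, yet no prediction is good for both.

## 5. The Loss Function

Put $p=1/\alpha$ and $d(a,b)=|a^\alpha-b^\alpha|^p$. Since $d(a,b)\le|a-b|$, we have $0\le\ell(u,y)\le\|u-y\|_1\le2$. By Minkowski's inequality, $\ell^\alpha$ is a metric.

For $\alpha<1$ and $u_k>0$, the slope of the loss in class $k$ is

$$\psi_k=\frac{\partial\ell}{\partial u_k}=\chi(1-s_k),\qquad s_k=\Big(\frac{y_k}{u_k}\Big)^\alpha,\quad \chi(a)=\operatorname{sgn}(a)|a|^{p-1}. \tag{2}$$

It is at most $1$ and nondecreasing in $u_k$, so the loss is convex in $u$. This gives an *optimality criterion*: $u$ minimizes $L_Q$ if $\mathbb E_Q\psi_k$ has a common value on the classes with $u_k>0$, and all labels in the support of $Q$ vanish on the other classes.

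The proofs of the statements below are in the supplementary material.

### Loss Function Properties

**Theorem 1.** *Let $0<\alpha<1$. The GJM loss is $(A,\nu)$-Bernstein in each of the following cases.*

1. *Any $K$ and $\mathcal Y=\mathcal P_K$, with $\nu=\min\{1,2\alpha\}$ and $A\lesssim1$.*
2. *$\mathcal Y=\mathcal P_2$, with $\nu=1$ and $A\lesssim1$.*
3. *$\mathcal Y=\mathcal P_3$, with $\nu=\min\{1,3\alpha-\alpha^2\}$ and $A\lesssim1$.*
4. *Any $K$ and one-hot labels, with $\nu=1$ and $A\lesssim1$.*
5. *Any $K$ and labels whose entries are all at least $y_{\min}>0$, with $\nu=1$ and $A\lesssim y_{\min}^{-\alpha}$.*

For $\alpha<1/2$, a class contributes no curvature in two situations. If $y_k=0$, its loss is linear with slope $1$. If $y_k=u_k$, its loss is flat to order $p>2$, with slope $0$. A label that switches randomly between the two produces noise without curvature. The next lemma exploits this.

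**Lemma 1.** *Let $\alpha<1/2$, and let $u$ minimize $L_Q$. Suppose there are classes $i\ne j$ and numbers $0<t\le a/4$ such that:*

- *$y_i,y_j\in\{0,a\}$ almost surely, and $|u_i-a|,|u_j-a|\le t$;*
- *the variable $\xi=(y_i-y_j)/a$ has $\mathbb E_Q\xi=0$ and $\mathbb E_Q\xi^2=q>0$.*

*Put $S=2(2t/a)^p$ and $\theta=2S/(qt)$. If $\theta\le1$, the laws $Q_\pm=(1\pm\theta\xi)Q$ form an $(S,q\theta^2)$-hard pair.*

**Remark.** The number of classes enters through the requirement that $u$ be a minimizer. With two further classes available, we can arrange $u_i=u_j=a$ with $q$ constant. With only one, that class must draw mass of order $t$ from $i$ and $j$, and optimality then forces $q\asymp t^{1-\alpha}$ in our construction. The noise $t^{1-\alpha}$ dominates the resulting curvature $t^{p-2}$ exactly when $1-\alpha<1/\alpha-2$, that is, when $\alpha<(3-\sqrt5)/2$.

## 6. Optimal Generalization Bounds

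We first connect Definitions 2 and 3 to the excess risk.

**Theorem 2.** *Suppose the loss is $(A,\nu)$-Bernstein on $\mathcal Y$. For each $\Gamma\in(0,1]$ there is a learner such that, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat f)-\min_{\mathcal F}R\le\Gamma+5A\,\Gamma^{\nu-1}\,\frac{\log(M^2/\delta)}N. \tag{3}$$

*In particular, $\mathcal E(\mathcal Y)\le21A\,\varepsilon^{1/(2-\nu)}$.*

**Theorem 3.** *If $\mathcal Y$ carries an $(S,\kappa)$-hard pair, then $\mathcal E(\mathcal Y)\ge\frac S{32}\min\{1,\varepsilon/\kappa\}$. This holds even when $\mathcal F$ is known to contain a Bayes-optimal model.*

Together with the properties in Section 5, these yield the main result.

**Theorem 4.** *For all $\alpha\in(0,1]$, $K\ge2$ and $\varepsilon\le1$,*

$$\mathcal E(\mathcal P_K)\asymp\varepsilon^{\,r(\alpha,K)},$$

*with $r$ as in Table 1 and $r(1,K)=1/2$. Moreover, for each $\delta$ with $\log(M/\delta)\le N$, some learner has excess risk $\lesssim(\log(M/\delta)/N)^{r(\alpha,K)}$ with probability at least $1-\delta$.*

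**Remark.** The KL loss permits expected excess risk $O(\varepsilon)$ for every $K$, by its mixability. In terms of this rate, no GJM loss improves on KL.

Although the loss is convex, averaging the reference models is not always enough.

**Corollary 1.** *Let $K=3$ and $\alpha<1/2$. If $\hat f(x)$ must lie in the convex hull of $\{f(x):f\in\mathcal F\}$ for each $x$, the minimax excess risk is $\gtrsim\varepsilon^{1/(2-2\alpha)}$. This is polynomially larger than $\mathcal E(\mathcal P_3)$.*

The lower bounds also limit stability. An algorithm is $\beta$-uniformly stable if replacing one training instance changes its expected loss at every test instance by at most $\beta$.

**Corollary 2.** *There is a set $\mathcal F$ of at most $M$ models with the following property. If an algorithm is $\beta$-uniformly stable, and on every sample its expected training loss exceeds the minimum over $\mathcal F$ by at most $\epsilon_{\rm opt}$, then $\beta+\epsilon_{\rm opt}\gtrsim\varepsilon^{r(\alpha,K)}$.*

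This applies to stochastic gradient descent with any architecture and any learning rates.

## 7. Application to Age Estimation

### 7.1. Settings

An age $c\in\{1,\dots,K\}$ may be encoded by the one-hot vector $\mathbf e_c$, or by the Gaussian label $y_k\propto\exp(-(k-c)^2/2\sigma^2)$. The Gaussian may also be truncated to $|k-c|\le T$, for an integer $T\ge1$, and renormalized. Denote the three label sets by $\mathcal Y_{\rm hot}$, $\mathcal Y_\sigma$ and $\mathcal Y_{\sigma,T}$.

### 7.2. The Effect of the Label Encoding

**Theorem 5.** *Fix $\alpha<1/2$ and $\sigma>0$.*

1. *For every $K\ge2$, $\mathcal E(\mathcal Y_{\rm hot})\asymp\varepsilon$.*
2. *For $K\ge6T+1$, $\mathcal E(\mathcal Y_{\sigma,T})\asymp\varepsilon^{1/(2-2\alpha)}$, with constants depending on $\alpha,\sigma,T$.*
3. *There are $c_0,C_0,K_0>0$ such that, for $K\ge K_0$,*
$$\mathcal E(\mathcal Y_\sigma)\asymp\varepsilon^{1/(2-2\alpha)}\qquad\text{whenever }e^{-c_0K^2}\le\varepsilon\le1,$$
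*while $\mathcal E(\mathcal Y_\sigma)\le e^{C_0K^2}\varepsilon$ for all $\varepsilon$. Here all constants depend only on $\alpha,\sigma$.*

Part 2 covers $K=101$ with any window radius up to 16 years. Part 3 shows that the slowdown is not an artifact of truncation. The Gaussian tails restore the fast rate only when $\log(1/\varepsilon)$ reaches order $K^2$.

## 8. Conclusion and Future Work

We determined the optimal learning rate of the GJM loss for all exponents and all numbers of classes. With at least four classes, lowering $\alpha$ below $1/2$ makes learning polynomially slower, and Gaussian age labels suffice to cause this.

These are worst-case statements about excess risk in the GJM loss itself. The threshold agrees with the value selected experimentally by Akbari et al., but we do not claim that it explains their mean absolute errors. Our learner searches over pairs of reference models, and it remains open when gradient methods attain the same rates.

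---

# Supplementary Material

## A. Proof of Theorem 1

### A.1. Reduction and notation

Both sides of Definition 2 are continuous in the weights of $Q$. We may therefore assume that every class receives positive mass from some label in the support of $Q$. Each label set in the theorem allows this.

Let $u$ minimize $L_Q$. By (2), the expected slope in class $k$ tends to $-\infty$ as $u_k\to0$, so all $u_k$ are positive. Hence there is a number $\lambda$ with

$$\mathbb E\psi_k=\lambda\quad\text{for all }k .$$

Fix $v\in\mathcal P_K$, and put $D=\ell(v,y)-\ell(u,y)$ and $G=G_Q(v)\le2$. It suffices to prove $\mathbb ED^2\le A'G^\nu$, because comparing both $v$ and $v'$ with $u$ then gives Definition 2 with $A=\max\{1,4A'\}$.

Define

$$z_k=v_k-u_k,\qquad m_k=u_k+v_k,\qquad \zeta_k=|z_k|/m_k\le1,\qquad w_k=1-\psi_k\ge0,$$

$$B_k=d(v_k,y_k)-d(u_k,y_k)-\psi_kz_k\ge0,\qquad B=\sum_kB_k .$$

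Since $\sum_kz_k=0$,

$$D=B+\sum_k\psi_kz_k=B-\sum_kw_kz_k,\qquad \mathbb EB=G. \tag{4}$$

### A.2. Estimates for one class

We drop the index $k$ and assume $z\ne0$. The slope is monotone, so $B_k$ is at least $|z|/2$ times the absolute difference between the slopes at $u$ and at $m/2$. The latter slope is $\chi(1-s(1-z/m)^\alpha)$. We use the elementary relations

$$|1-(1-z/m)^\alpha|\asymp\zeta,\qquad |\chi(a+b)-\chi(a)|\asymp|b|(|a|+|b|)^{p-2},$$

the second of which holds for all $p>1$. They give

$$B_k\gtrsim m\,\zeta^2\,s\,(|1-s|+s\zeta)^{p-2}. \tag{5}$$

With $\bar p=\max\{p,2\}$, it follows that

$$B_k\gtrsim m\,w\,\zeta^{\bar p}. \tag{6}$$

To see this, distinguish three cases.

- If $s\le1/2$, then $w\asymp s$ and the bracket in (5) lies in $[1/2,1]$.
- If $s\ge2$, then $w\asymp s^{p-1}$ and the bracket is $\asymp s$.
- Otherwise $w\le2$ and the bracket lies in $[\zeta/2,3]$.

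Call a class *far* if $\zeta_k\ge1/2$, and *near* otherwise. For a far class, (6) gives $w_k|z_k|\lesssim B_k$. For a near class, $m_k\le4u_k$.

### A.3. Part 1

We have $u_kw_k\le u_k(1+s_k^p)=u_k+y_k$, so $\sum_{\rm near}m_kw_k\le8$. Hölder's inequality and (6) give

$$\sum_{\rm near}w_k|z_k|=\sum_{\rm near}m_kw_k\zeta_k\lesssim B^{1/\bar p}.$$

By (4), $|D|\lesssim B+B^{1/\bar p}$. As $|D|\le2$, this implies $|D|^{\bar p}\lesssim B$. Jensen's inequality yields $\mathbb ED^2\lesssim G^{2/\bar p}$, which is part 1.

For $\alpha\ge1/2$, part 1 implies all the others. From now on, $p>2$.

### A.4. Parts 4 and 5

For $0<\tau\le1$, we claim that

$$\sum_{k:\,s_k\ge\tau}|\psi_kz_k|\lesssim B/\tau+\sqrt{B/\tau}. \tag{7}$$

If $s_k\ge\tau$, then $w_k\ge\tau$, and so $|\psi_k|\le1+w_k\le2w_k/\tau$. The far classes therefore contribute $\lesssim B/\tau$. For the near classes in the sum, Cauchy–Schwarz and (5) give

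$$\Big(\sum m_k\zeta_k|1-s_k|^{p-1}\Big)^2\le\Big(\sum m_k\zeta_k^2s_k|1-s_k|^{p-2}\Big)\Big(\sum\frac{m_k|1-s_k|^p}{s_k}\Big)\lesssim \frac{B\,\ell(u,y)}\tau .$$

This proves (7).

For part 5, take $\tau=y_{\min}^\alpha$, so that (7) includes every class. Then (4) and $|D|\le2$ give $D^2\lesssim B/\tau$, and we take expectations.

For part 4, let $Q_j=Q(\mathbf e_j)$. When $y=\mathbf e_j$, we have $w_k=0$ for $k\ne j$, and $w_j=1+\psi_j^-$. Call this last value $\bar w_j\ge1$. Then $Q_j\bar w_j=1-\lambda$. By (4) and (7) with $\tau=1$, we have $D^2\lesssim B+z_j^2$ on this event. Hence

$$\mathbb ED^2\lesssim G+(1-\lambda)\sum_jz_j^2 .$$

Let $J=\{j:u_j\le1/2\}$. For $j\in J$ and $y=\mathbf e_j$ we have $s_j\ge2^\alpha$, so (5) gives $B_j\gtrsim\bar w_jz_j^2/m_j$. Thus $G\gtrsim(1-\lambda)\sum_{j\in J}z_j^2/m_j$.

At most one class lies outside $J$. Since $\sum_jz_j=0$ and $\sum_jm_j=2$,

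$$\sum_jz_j^2\le2\Big(\sum_{j\in J}|z_j|\Big)^2\le4\sum_{j\in J}z_j^2/m_j .$$

It follows that $\mathbb ED^2\lesssim G$.

### A.5. Parts 2 and 3

Let $K\le3$ and $H=\max_k|z_k|$. We may assume $H>0$.

*Step 1: reduction to the multiplier $\lambda$.* By (4), (7) with $\tau=1$, and $\psi_k^+\le1$,

$$D^2\lesssim B+\sum_kz_k^2\psi_k^+ .$$

By (5), $z_k^2\psi_k^-\lesssim B_k$. Since $\mathbb E\psi_k^+=\lambda+\mathbb E\psi_k^-$, we obtain

$$\mathbb ED^2\lesssim G+\lambda^+H^2. \tag{8}$$

We may therefore assume $\lambda>0$.

*Step 2: conservation of mass.* Put $g_k=(y_k-u_k)^+$. The derivative of $a\mapsto a^\alpha$ is at least $\alpha$ on $(0,1]$, so $(s_k-1)^+\ge\alpha g_k/u_k^\alpha$. Combined with (2) and (5), this gives

$$g_k^{p-1}\lesssim u_k^{1-\alpha}\psi_k^-,\qquad z_k^2\,\mathbb Eg_k^{p-2}\lesssim G. \tag{9}$$

Also $(1-s_k)^+\le(u_k-y_k)^+/u_k$. Since $u$ and $y$ both sum to one, $(u_k-y_k)^+\le\sum_{l\ne k}g_l$. Therefore

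$$\psi_k^+\le\min\Big\{1,\ \frac1{u_k}\sum_{l\ne k}g_l\Big\}^{p-1}. \tag{10}$$

Some class has $u_k\ge1/3$. Applying (10) to it gives

$$\lambda\le\mathbb E\psi_k^+\lesssim\sum_l\mathbb Eg_l^{p-1}. \tag{11}$$

At least two classes, say 1 and 2, have $|z_k|\ge H/2$. With $\Lambda=G/H^2$, (9) gives

$$\mathbb Eg_k^{p-1}\le\mathbb Eg_k^{p-2}\lesssim\Lambda\qquad(k=1,2). \tag{12}$$

If $K=2$, then $\lambda\lesssim\Lambda$, and (8) proves part 2.

*Step 3: the third class.* Let $K=3$. As $\lambda>0$, we have $\mathbb E\psi_3^-\le\mathbb E\psi_3^+$. Lowering the exponent in (10) to $p-2$ and using (12) gives $\mathbb E\psi_3^+\lesssim\min\{1,\Lambda u_3^{2-p}\}$.

Put $\gamma=\min\{1,(1-\alpha)/(p-2)\}$. By (9) and the inequality $\min\{1,a\}\le a^\gamma$,

$$\mathbb Eg_3^{p-1}\lesssim u_3^{1-\alpha}\big(\Lambda u_3^{2-p}\big)^\gamma\le\Lambda^\gamma .$$

Now (8), (11) and (12) give

$$\mathbb ED^2\lesssim G+G^\gamma H^{2-2\gamma}. \tag{13}$$

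*Step 4: bounding $H$.* Every label has a class with $y_k\ge u_k$, and hence with $w_k\ge1$. Since $\mathbb Ew_k=1-\lambda$ for all three classes, $1-\lambda\ge1/3$. Taking expectations in (6) yields $G\gtrsim H^p$, that is, $H\lesssim G^\alpha$.

The last term of (13) is therefore $\lesssim G^\nu$, where

$$\nu=2\alpha+\gamma(1-2\alpha)=\min\{1,\,3\alpha-\alpha^2\}.$$

Since $G\le2$, the first term is also $\lesssim G^\nu$. ∎

## B. Proof of Lemma 1

Put $v_\pm=u\pm t(\mathbf e_i-\mathbf e_j)\in\mathcal P_K$. If $|b-a|\le2t\le a/2$, the mean value theorem and $2\alpha<1$ give $d(b,a)\le(2t/a)^p=S/2$. Also $d(b,0)=b$. Hence, almost surely,

$$\ell(u,y)-\ell(v_\pm,y)\ge\pm t\xi-S .$$

Consequently $L_{Q_\pm}(u)-L_{Q_\pm}(v_\pm)\ge\theta qt-S=S$, so $G_{Q_\pm}(u)\ge S$. The point $u$ minimizes $L_{Q_+}+L_{Q_-}=2L_Q$, so $G_{Q_+}+G_{Q_-}\ge2S$ everywhere. Finally,

$$1-\sum_y\sqrt{Q_+(y)Q_-(y)}=q\big(1-\sqrt{1-\theta^2}\big)\le q\theta^2. \qquad∎$$

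## C. Proofs of Theorems 2 and 3

### C.1. Theorem 2

Put $\eta=\Gamma^{1-\nu}/(2A)\le1/2$. For fixed $v,v'$, define

$$F(u,y)=\ell(u,y)-\frac{\ell(v,y)+\ell(v',y)}2+\eta\big(\ell(v,y)-\ell(v',y)\big)^2 .$$

Definition 2 and the inequality $a^\nu\le\Gamma^{\nu-1}(a+\Gamma)$ give $\min_u\mathbb E_QF(u,y)\le\Gamma$ for every label law $Q$.

This expectation is continuous and convex in $u$ on a compact convex set, and is linear and continuous in $Q$. Sion's (1958) minimax theorem lets us exchange $\min_u$ and $\sup_Q$. So there is a point $\operatorname{mid}(v,v')\in\mathcal P_K$ with

$$F(\operatorname{mid}(v,v'),y)\le\Gamma\quad\text{for all }y\in\mathcal Y. \tag{14}$$

The admissible triples $(v,v',u)$ form a compact set, so the lexicographically least choice is measurable.

Write $\ell_i=\ell(f_i(x),y)$ for the loss of the $i$-th reference model, and $D_{ij}=\ell_i-\ell_j$. Let $P$ and $P_N$ denote the population and sample means. The learner chooses a pair $(i,j)$, possibly with $i=j$, that minimizes

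$$P_N\Big[\frac{\ell_i+\ell_j}2-\frac\eta4D_{ij}^2\Big],$$

and outputs $\hat f(x)=\operatorname{mid}(f_i(x),f_j(x))$.

Let $f_*$ minimize $R$ over $\mathcal F$. Comparing $(i,j)$ with $(i,*)$ and with $(*,j)$, and adding, gives

$$\frac12\sum_{l=i,j}P_N\Big[D_{l*}+\frac\eta2D_{l*}^2\Big]\le\frac\eta2P_ND_{ij}^2,$$

where the sum has two terms even if $i=j$. Together with (14), this yields

$$R(\hat f)-R(f_*)\le\Gamma+\frac12\sum_{l=i,j}\Big[(P-P_N)D_{l*}-\frac\eta2P_ND_{l*}^2\Big]+\frac\eta2\Big[P_ND_{ij}^2-2PD_{ij}^2\Big]. \tag{15}$$

Consider any fixed function $D$ with $|D|\le2$. We have $e^{a-a^2}\le1+a$ for $|a|\le1/2$, and $e^a\le1+2a$ for $0\le a\le1$. Hence

$$P\,e^{-\eta D/2-\eta^2D^2/4}\le e^{-\eta PD/2},\qquad P\,e^{\eta^2D^2}\le e^{2\eta^2PD^2}.$$

By Markov's inequality, for fixed indices, the first bracket in (15) exceeds $2t/(\eta N)$ with probability at most $e^{-t}$. The second exceeds $t/(\eta^2N)$ with probability at most $e^{-t}$.

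There are at most $M^2$ nontrivial events of these two kinds. Taking $t=\log(M^2/\delta)$ bounds (15) by $\Gamma+5t/(2\eta N)$ with probability at least $1-\delta$. This is (3).

For the last claim, take $\Gamma=\varepsilon^{1/(2-\nu)}$, integrate the tail bound, and use $1+2\log M\le4\log M$. ∎

### C.2. Theorem 3

Put $n=\lfloor\log_2M\rfloor\ge\frac12\log M$ and $\rho=\min\{1,n/(2N\kappa)\}$. Give mass $\rho/n$ to each of $n$ inputs $x_1,\dots,x_n$, and the remaining mass to an input $x_0$. For $\omega\in\{+,-\}^n$, use the label law $Q_{\omega_i}$ at $x_i$ and $Q_+$ at $x_0$. Let $\mathcal F$ contain a Bayes-optimal model for each $\omega$.

If $\omega$ and $\omega'$ differ only at $i$, the corresponding laws $\Pi,\Pi'$ of the sample satisfy

$$\sum\sqrt{\Pi\,\Pi'}\ge(1-\rho\kappa/n)^N\ge\tfrac12 .$$

By Cauchy–Schwarz, $\sum\min(\Pi,\Pi')\ge1/8$. The expected excess risk at $x_i$, averaged over this pair, is therefore at least $\frac12\cdot\frac18\cdot2S$.

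Averaging over $\omega$ and summing over $i$ with weights $\rho/n$ gives $\mathcal E\ge\rho S/8$. Finally, $\rho\ge\frac14\min\{1,\varepsilon/\kappa\}$. ∎

## D. Proof of Theorem 4 and Its Corollaries

**Upper bounds.** For $\alpha<1$, combine Theorems 1 and 2, noting that $2-(3\alpha-\alpha^2)=(1-\alpha)(2-\alpha)$. For $\alpha=1$, boundedness makes the loss $(4,0)$-Bernstein. The high-probability statement is (3) with $\Gamma=(\log(M/\delta)/N)^{1/(2-\nu)}$.

**Lower bound for $\alpha=1$.** Let $Q_\pm$ give probability $(1\pm\sqrt\varepsilon)/2$ to $\mathbf e_1$ and the rest to $\mathbf e_2$. Since $\ell(v,\mathbf e_k)=2(1-v_k)$, we have $L_{Q_+}+L_{Q_-}\ge2$ and $\min L_{Q_\pm}=1-\sqrt\varepsilon$. This is a $(\sqrt\varepsilon,\varepsilon)$-hard pair, and Theorem 3 applies.

**Lower bound of order $\varepsilon$.** Since $\ell^\alpha$ is a metric, $\ell(v,y)+\ell(v,y')\ge2^{1-p}\ell(y,y')$. Point masses at two distinct labels therefore form a $(2^{-p}\ell(y,y'),1)$-hard pair, and

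$$\mathcal E(\mathcal Y)\gtrsim\ell(y,y')\,\varepsilon\qquad\text{for all }y,y'\in\mathcal Y. \tag{16}$$

With $y=\mathbf e_1$ and $y'=\mathbf e_2$, this settles every case with $r=1$. In the remaining cases $\alpha<1/2$, and (16) lets us assume that $\varepsilon$ is below a constant depending on $\alpha$.

**Lower bound for $K\ge4$.** Let $(y_1,y_2)$ equal $(\frac14,\frac14)$ with probability $1-q$, and $(\frac14,0)$ or $(0,\frac14)$ with probability $q/2$ each. A fair coin sends all the remaining mass to class 3 or to class 4.

Let $u$ be uniform on the first four classes, and put $b_n=(n^\alpha-1)^{p-1}$. Then

$$\mathbb E\psi_1=\mathbb E\psi_2=\frac q2,\qquad \mathbb E\psi_3=\mathbb E\psi_4=\frac{1-(1-q)b_2-qb_3}2 .$$

The second value is larger at $q=0$, because $b_2<1$, and smaller at $q=1$. They agree for some $q=q(\alpha)\in(0,1)$, and then $u$ is optimal.

Apply Lemma 1 to classes 1 and 2, with $a=1/4$ and $t=\varepsilon^{1/(2p-2)}$. We get $S\asymp t^p$ and $\theta\asymp t^{p-1}$, so $\theta\le1$ for small $\varepsilon$ and $q\theta^2\asymp\varepsilon$. Theorem 3 gives

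$$\mathcal E\gtrsim t^p=\varepsilon^{1/(2-2\alpha)}. \tag{17}$$

**Lower bound for $K=3$.** Let $y=(\frac12,\frac12,0)$ with probability $1-q$, and $y=(\frac12,0,\frac12)$ or $(0,\frac12,\frac12)$ with probability $q/2$ each. For $0<t\le1/8$, put

$$u=(\tfrac12-t,\ \tfrac12-t,\ 2t),\qquad b=\big((1-2t)^{-\alpha}-1\big)^{p-1},\qquad Z=\big((4t)^{-\alpha}-1\big)^{p-1}.$$

Here $0<b<1$ and $Z\asymp t^{\alpha-1}$. The expected slopes are

$$\mathbb E\psi_1=\mathbb E\psi_2=\frac q2-\Big(1-\frac q2\Big)b,\qquad \mathbb E\psi_3=1-q-qZ .$$

They agree, so that $u$ is optimal, for

$$q=\frac{2(1+b)}{3+b+2Z}\in(0,1),\qquad q\asymp t^{1-\alpha}.$$

Apply Lemma 1 to classes 1 and 2, with $a=1/2$. We get $S\asymp t^p$, $\theta\asymp t^{p-2+\alpha}$ and $q\theta^2\asymp t^{2p-3+\alpha}$. Choose $t=\varepsilon^{1/(2p-3+\alpha)}$. Then $\theta\le1$ for small $\varepsilon$, and Theorem 3 gives

$$\mathcal E\gtrsim t^p=\varepsilon^{1/((1-\alpha)(2-\alpha))}. \qquad∎$$

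**Proof of Corollary 1.** Restrict all predictions, including those in the definition of $G_Q$, to the face $\{v_3=0\}$. The proofs of Lemma 1, for classes 1 and 2, and of Theorem 3 apply unchanged.

Let $Q$ be uniform on $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$. By symmetry and convexity, $u=(\frac12,\frac12,0)$ is optimal on the face. Lemma 1 with $a=1/2$ and $q=1$ then gives (17) as before. The reference models of Theorem 3 take values in the face, and so do their convex combinations. ∎

**Proof of Corollary 2.** We follow the trade-off argument of Chen et al. (2018). For a $\beta$-uniformly stable algorithm, the expected risk exceeds the expected training loss by at most $\beta$ (Hardt et al., 2016, Theorem 2.2). The expected training loss is at most $\min_{\mathcal F}R+\epsilon_{\rm opt}$. The expected excess risk is thus at most $\beta+\epsilon_{\rm opt}$ for every $P$, and Theorem 4 applies. ∎

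## E. Proof of Theorem 5

The upper bounds follow from Theorem 2 and parts 1, 4 and 5 of Theorem 1. For the last of them, every entry of a Gaussian label is at least $K^{-1}e^{-K^2/2\sigma^2}$. The lower bound in part 1 is (16). It remains to prove the two slow lower bounds.

Let $\varphi_T$ be the centered Gaussian on $\mathbb Z$, truncated to $[-T,T]$ and normalized. We allow $T=\infty$.

### E.1. Truncated labels

By (16), we may assume that $\varepsilon$ is small. Renumber the classes so that they include $-3T,\dots,3T$, and put $a=\varphi_T(T)\in(0,1/2)$. The function

$$h\mapsto 2a+(1-2a)(1+h)^{-p}+2(1-a)\Big(\frac h{1+h}\Big)^p$$

equals $1$ at $h=0$, has a negative derivative there, and tends to $2$ at infinity. Fix $h>0$ at which it equals $1$.

Let $Q$ choose the ages $-2T,0,2T$ with probabilities $\pi,\pi_0,\pi$, where $\pi/\pi_0=h^{p-1}$. Define

$$u_k=\begin{cases}(1+h)^{-p}\varphi_T(k),&|k|<T,\\ a,&|k|=T,\\ (1+1/h)^{-p}\varphi_T(|k|-2T),&|k|>T.\end{cases}$$

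By the choice of $h$, this is a probability vector. On its support, the expected slopes in the three cases are

$$2\pi-\pi_0h^{p-1},\qquad \pi,\qquad \pi+\pi_0-\pi h^{1-p}.$$

All equal $\pi$, so $u$ is optimal. Lemma 1 applies to the classes $-T$ and $T$, with $q=2\pi$. Taking $t=\varepsilon^{1/(2p-2)}$ gives (17).

### E.2. Untruncated labels

Constants now depend on $\alpha$ and $\sigma$. We first construct a hard pair of truncated labels whose constants do not depend on $T$. For an integer $n\ge1$, put

$$U_T(k)=\Big(\frac{\varphi_T(k-n)^\alpha+\varphi_T(k+n)^\alpha}2\Big)^p,\qquad \mu_T=\sum_kU_T(k).$$

The sequence $\varphi_\infty^\alpha$ is a unit vector in $\ell_p(\mathbb Z)$. Approximating it by finitely supported vectors shows that $\mu_\infty\to2^{1-p}<1/2$ as $n\to\infty$. Fix $n$ with $\mu_\infty<1/2$.

Let $T=\lfloor K/10\rfloor$. For large $K$, we have $T>2n$ and $\mu_T<1/2$. Moreover, $a:=\varphi_T(n)\ge\varphi_\infty(n)>0$.

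Put $c_1=2T$, $c_2=5T$ and $c_3=8T$. Using truncated labels, let $Q$ choose each of the ages $c_1\pm n$ and $c_2\pm n$ with probability $q/4$, and the age $c_3$ with probability $1-q$. The three groups of labels have disjoint supports inside $\{1,\dots,K\}$. Define the probability vector

$$u_k=U_T(k-c_1)+U_T(k-c_2)+(1-2\mu_T)\,\varphi_T(k-c_3).$$

On the support of either of the first two groups, the group's two labels have values of $s_k$ that sum to $2$. Their slopes cancel, so $\mathbb E\psi_k=1-q/2$.

On the support of the third group, $\mathbb E\psi_k=q-(1-q)b$, where $b=((1-2\mu_T)^{-\alpha}-1)^{p-1}$. The two values agree for $q=(2+2b)/(3+2b)\in(2/3,1)$, and then $u$ is optimal.

We have $u_{c_1}=u_{c_2}=a$ and $y_{c_1},y_{c_2}\in\{0,a\}$. Apply Lemma 1 to these classes with $t=\varepsilon^{1/(2p-2)}$. For $\varepsilon$ below a constant independent of $K$, it gives a hard pair with

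$$S\asymp\varepsilon^{1/(2-2\alpha)}\ge\varepsilon,\qquad \kappa\asymp\varepsilon .$$

Now replace each truncated label $y$ by the Gaussian label $y'$ of the same age. This leaves $\kappa$ unchanged, and $\|y-y'\|_1\lesssim e^{-T^2/2\sigma^2}$. Since $\ell^\alpha$ is a metric and $\ell\le2$, every $v$ satisfies

$$|\ell(v,y)-\ell(v,y')|\le2p\,\ell(y,y')^\alpha\le2p\,\|y-y'\|_1^\alpha\lesssim e^{-\alpha T^2/2\sigma^2}.$$

The replacement therefore reduces $S$ by at most $O(e^{-\alpha T^2/2\sigma^2})$. Take $c_0=\alpha/(400\sigma^2)$. For large $K$ and $\varepsilon\ge e^{-c_0K^2}$, the reduction is at most $S/2$, and Theorem 3 gives (17).

For $\varepsilon$ above the constant, apply (16) to the labels of the ages $c_1$ and $c_3$, whose loss from each other tends to $2$ as $K\to\infty$. ∎
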